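# Ockham's Razor as Dominance up to Translation in Solvable Problems with $G_\delta$ Answers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider solvable empirical problems with countably many inputs and $G_\delta$ answers, whose data may arrive in batches of any finite size. A canonical space of simplicity degrees is shown to determine such a problem up to a one-to-one, bicontinuous translation of its data streams. The degrees are exactly the orbits of the problem's symmetries. This leads to an Ockham efficiency theorem without worst-case bounds. A convergent strategy that ignores the batching obeys the razor for the partial order of degrees if and only if, from each information state and against each convergent rival, some symmetry pairs off the worlds so that in every pair its conjectures are a subsequence of the rival's. Such strategies exist for effect counting, polynomial degree and finite semialgebraic questions, though not for all problems.

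## 1 Problems and Translations

### 1.1 Empirical Problems

The setting is that of Kelly (2007a). Let $I$ be a countable set of **inputs**. A **problem** $\mathcal P=(K,\Theta)$ consists of a nonempty set $K\subseteq I^\omega$ of **worlds** and a partition $\Theta$ of $K$ into **answers**. Write $H_x$ for the answer containing $x$, write $x|n$ for the first $n$ entries of $x$, and write $*$ for concatenation.

Each finite initial segment $a$ of a world determines a **cone**:

$$K_a=\{x\in K: a<x\}.$$

The cones are a clopen basis for the topology of $K$. The union of any family of cones is the disjoint union of a subfamily, obtained by keeping the minimal sequences.

A **strategy** $M$ assigns to each such $a$ an answer or the symbol ?. It is a **solution** if, for each $x\in K$, $M(x|n)=H_x$ for all large $n$.

A problem has a solution if and only if $K$ is covered by countably many closed sets, each included in an answer (cf. Kelly 1996). Given a solution, use the sets $\{x:(\forall j\geq n)\,M(x|j)=H\}$. Given the closed sets, return the answer that includes the first one meeting $K_a$.

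Say that a problem is **standard** if it has a solution and each answer is $G_\delta$ in $I^\omega$. The second condition is equivalent to complete metrizability of each answer (Kechris 1995, 3.11). It is not imposed on $K$ itself.

### 1.2 Batches

A **batch** is a finite, possibly empty, sequence of inputs. Let $c$ concatenate a sequence of batches, and define:

$$W=\{w\in (I^{<\omega})^\omega : c(w)\in K\}.$$

Thus $W$ is the original problem with the pace of the data left open. Its answers are the sets $c^{-1}(H)$, which will again be called $H$. The letters $d,e,f$ range over finite initial segments of members of $W$.

The map $c:W\to K$ is continuous and onto. It is open, since $c(W_e)=K_{c(e)}$. Each strategy $M$ for $\mathcal P$ yields a strategy on $W$:

$$M^+(e)=M(c(e)).$$

In Kelly's terminology, these strategies are **content-driven**. If $M$ is a solution, so is $M^+$. Moreover, $c$ is continuous on the $G_\delta$ set of all streams with infinitely many nonempty batches. Hence $W$ is standard whenever $\mathcal P$ is.

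### 1.3 Erotemorphisms and Translations

A relation between topological spaces is **bicontinuous** if its images and inverse images of open sets are open. Following Kelly (2007a, section 8.1), an **erotemorphism** between two spaces partitioned into answers is a bicontinuous relation that is total on both sides and induces a bijection between the answers. Apart from the renaming of answers, this is a total topological bisimulation in the sense of Aiello and van Benthem (2002).

A **translation** from $\mathcal P$ to $\mathcal P'$ is a homeomorphism $W\to W'$ that carries answers onto answers. It is a redescription of the data in the spirit of Goodman's (1955) "grue". Nothing is lost, and each finite part of either description can be read from a finite part of the other. A translation need not preserve lengths.

A **symmetry** of $\mathcal P$ is a translation from $\mathcal P$ to itself that carries each answer onto itself.

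### 1.4 Dominance

Let $N$ be a solution on $W$ and let $w\in W_e$. The **course** $\sigma_e(N,w)$ is the sequence of outputs $N(w|i)$ for $i>|e|$, with each ? deleted. Repetitions are kept, so a course is infinite and eventually constant.

Define $N\leq_e N'$ to hold if and only if there is a symmetry $g$ with $g(W_e)=W_e$ such that:

$$(\forall w\in W_e)\quad \sigma_e(N,g(w))\text{ is a subsequence of }\sigma_e(N',w).$$

Say that $N$ is **dominant** at $e$ if $N\leq_e N'$ for every solution $N'$ on $W$. Say that $N$ is **beaten** at $e$ if some solution $N'$ satisfies $N'\leq_e N$ but not $N\leq_e N'$.

This comparison controls the usual costs. An **error** is a false answer. A **change of answer** is a pair of unequal adjacent terms in a course. A **retraction** occurs at time $i$ if $?\neq N(w|(i-1))\neq N(w|i)$. Only answers produced after $e$ are counted.

**Proposition 1 (costs)** *Let $v,w\in W_e$ have the same answer, and let $\sigma_e(N,v)$ be a subsequence of $\sigma_e(N',w)$. Then $N$ in $v$ has no more errors, and no more changes of answer, than $N'$ in $w$. If $N$ never returns ? in $v$ after $e$, then also its last error, if any, comes no later, and its retractions can be paired in order with distinct retractions of $N'$ that come no earlier.*

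Proof of proposition 1. The first claim is immediate. For the second, there are strictly increasing $j_i\geq i$ such that $N(v|i)=N'(w|j_i)$ for all $i>|e|$. An error of $N$ at $i$ gives an error of $N'$ at $j_i$. A retraction by $N$ at $i$ gives a retraction by $N'$ in the interval $(j_{i-1},j_i]$. These intervals are disjoint, and $j_{i-1}\geq i-1$. ■

Earlier efficiency arguments for the razor compare worst cases. The worst case is taken over the remaining possibilities (Schulte 1999; Luo and Schulte 2006), over each complexity class (Kelly 2007a, 2007b; Kelly and Mayo-Wilson 2010), or over the reversals of opinion that a method can be made to perform (Genin and Kelly 2019). In such a comparison, one bad world for the rival can excuse arbitrarily many bad worlds for the razor. When complexity classes are used, one may also suspect that simplicity has been built into the standard of success.

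Dominance avoids both objections. Every world is counted exactly once on each side, and the definition does not mention simplicity. Comparison through a bijection of instances is known in online computation as bijective analysis (Angelopoulos, Dorrigiv and López-Ortiz 2007). Here the bijection must also be a mere change of description.

Theorem 3 shows that, in standard problems, the content-driven solutions that are dominant at every $e$ are exactly the Ockham solutions defined in section 2.3. The main task is to produce enough symmetries.

## 2 Simplicity Degrees

### 2.1 The Simplicity Space

Let $X$ be any space partitioned into answers. Consider the bicontinuous relations on $X$, total or not, that relate only points in the same answer. They include the identity and are closed under converse, composition and arbitrary union. So there is a largest one, $\sim$, and it is an equivalence relation.

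Call the classes of $\sim$ **degrees**. The **simplicity space** is the quotient $Z=X/{\sim}$, with each degree $z$ labelled by the answer $h(z)$ that includes it. The quotient map $q:X\to Z$ is continuous, and it is open because $\sim$ is bicontinuous.

Say that $z$ is **at least as simple as** $z'$, written $z\preceq z'$, if every open set containing $z$ contains $z'$. Since $q$ is open, this holds if and only if some, equivalently every, point of $z$ lies in the closure of $z'$ in $X$. In other words, no information true in $z$ excludes $z'$.

The use of this closure relation as a simplicity order is due to Kelly, Genin and Lin (2016) and Genin and Kelly (2019). The quotient is the familiar contraction by the largest bisimulation.

**Proposition 2 (separation)** *If $h(z)=h(z')$ and $z\preceq z'\preceq z$, then $z=z'$.*

Proof of proposition 2. Relate two points if they have the same answer and their degrees lie in the same open sets. This relation is symmetric, and the image of an open set $U$ under it is the open set $q^{-1}(q(U))$. So it is included in $\sim$. ■

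An **isomorphism** of simplicity spaces is a homeomorphism that induces a bijection between their answers.

**Proposition 3 (invariance)** *An erotemorphism $R$ between $X$ and $X'$ induces an isomorphism $\phi:Z\to Z'$ such that $\phi(q(x))=q'(x')$ whenever $xRx'$. Conversely, spaces with isomorphic simplicity spaces are erotemorphic.*

Proof of proposition 3. The composite of $R^{-1}$, $\sim$ and $R$ is a bicontinuous relation on $X'$ that preserves answers, so it is included in $\sim'$. The same holds with the sides exchanged. Hence $\phi$ is a well-defined bijection. Since $\phi(q(U))=q'(R(U))$, it is open, and likewise for its inverse. For the converse, relate $x$ to $x'$ when $\phi(q(x))=q'(x')$. ■

The graph of $c$ is an erotemorphism, so $K$ and $W$ have the same simplicity space. Write $q(w)$ for $q(c(w))$, and let

$$S_e=q(W_e)=q(K_{c(e)})$$

be the open set of degrees compatible with $e$. The sets $S_{w|i}$ form a decreasing neighborhood basis at $q(w)$. Every symmetry preserves degrees, because its graph is included in $\sim$.

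### 2.2 Solutions on the Simplicity Space

In a standard problem, the compatible degrees carry enough information to find the truth. The proof applies the Baire category theorem within the fibers of an open map, a device of Saint Raymond's (see de Brecht 2013). It then learns from locally closed pieces, as in Baltag, Gierasimczuk and Smets (2016).

**Proposition 4 (solution by degrees)** *Let $\mathcal P$ be standard. There is a map $m$ from the nonempty open subsets of $Z$ to $\Theta\cup\{?\}$ with the following property. Each $z$ has an open neighborhood $T$ such that $m(S)=h(z)$ whenever $S$ is open and $z\in S\subseteq T$.*

Proof of proposition 4. The sets $q(K_a)$ are a countable basis for $Z$. By proposition 2, a degree $z\subseteq K$ is the intersection of $h(z)$ with countably many sets of the form $q^{-1}(q(K_a))$ or their complements. So $z$ is $G_\delta$ in $h(z)$, and hence completely metrizable.

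Cover $K$ by closed sets $F_n$, each included in an answer. By the Baire category theorem in $z$, there are $a,n$ with $\emptyset\neq K_a\cap z\subseteq F_n$. Thus:

$$z\in q(K_a)\setminus q(K_a\setminus F_n).$$

Each degree in this difference meets $F_n$, so $h$ is constant on it. Therefore $Z$ is covered by countably many nonempty differences $O_i\setminus O_i'$ of open sets, on each of which $h$ has a constant value $H_i$.

Let $m(S)=H_i$ for the least $i$ such that $S\subseteq O_i$ and $S\not\subseteq O_i'$. Let $m(S)={?}$ if there is no such $i$. Given $z$, take the least $i$ with $z\in O_i\setminus O_i'$, and put:

$$T=O_i\cap\bigcap\{O_j' : j<i\text{ and }z\in O_j'\}.$$

Suppose that $z\in S\subseteq T$. Then $i$ qualifies. No $j<i$ qualifies, because either $z\notin O_j$ or $S\subseteq O_j'$. ■

In particular, degrees with the same neighborhoods have the same answer. By proposition 2, $\preceq$ is therefore a partial order in every standard problem.

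### 2.3 Ockham's Razor

Say that answer $H$ is **Ockham** at $a$ if and only if:

$$(\forall z\in q(K_a))(\exists z'\in q(K_a))\quad z'\preceq z\text{ and }h(z')=H.$$

When $\preceq$ is well-founded, this says that $H$ is true in all the simplest remaining worlds. It is the condition that Genin and Kelly (2019) call patience, applied to degrees. A strategy $M$ is **Ockham** if each $M(a)$ is either ? or Ockham at $a$.

For a standard problem, define:

$$M_*(a)=\begin{cases}h(z)&\text{if $z$ is the least element of $q(K_a)$;}\\ ?&\text{if there is no least element.}\end{cases}$$

Call a simplicity space **orderly** if each degree is a least element of some open set.

**Proposition 5 (Ockham existence)** *If $\mathcal P$ is standard and its simplicity space is orderly, then $M_*$ is an Ockham solution.*

Proof of proposition 5. The Ockham property is immediate. Let $q(x)$ be least in the open set $S$. For large $n$, one has $q(x)\in q(K_{x|n})\subseteq S$, so $M_*(x|n)=H_x$. ■

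### 2.4 Examples

**Proposition 6 (stratified problems)** *Suppose that the answers of $X$ are partitioned into strata such that:*

1. *a stratum that meets the closure of another is included in that closure;*
2. *each point $x$ has an open neighborhood that meets only strata whose closures contain $x$.*

*Then each stratum is included in a degree, and $Z$ is orderly.*

Proof of proposition 6. Let $U^*$ be the union of the strata that meet an open set $U$, and let $x\in U^*$. If $x$ is in the closure of stratum $B$, then so is the whole stratum of $x$, so $B$ meets $U$. By (2), $U^*$ is open. Hence the relation of lying in the same stratum is bicontinuous and is included in $\sim$.

For any $x$, let $V$ be the neighborhood given by (2). Then $x$ lies in the closure of each degree that meets $V$, so $q(x)$ is least in $q(V)$. ■

The next proposition is a countable-basis version of proposition 31 of Kelly (2007a), which is stated there without proof.

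**Proposition 7 (measurement problems)** *Let $X$ be a separable metric space partitioned into countably many answers, each $F_\sigma$ and completely metrizable. Let $I$ be a countable basis of nonempty open sets. Let $K$ consist of the decreasing sequences $x\in I^\omega$ that form a neighborhood basis at some point $\pi(x)$, and pull the answers back along $\pi$. The resulting problem is standard and is erotemorphic to $X$.*

Proof of proposition 7. The map $\pi$ is continuous and onto. It is open, since $\pi(K_a)$ is the last entry of $a$ when $a$ is nonempty. So its graph is an erotemorphism. The answers in $K$ are $F_\sigma$, so there is a solution. Finally, $\pi^{-1}(H)$ is homeomorphic to:

$$\{(t,x)\in H\times I^\omega : x\text{ is decreasing, }t\in\textstyle\bigcap_i x(i),\ \inf_i\operatorname{diam}x(i)=0\}.$$

This is a $G_\delta$ subset of a completely metrizable space, so it is completely metrizable. ■

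The following problems are therefore standard, with orderly, well-founded simplicity spaces.

1. **Counting.** The worlds are the binary streams with finitely many ones, and the question is how many. The degrees are the answers, ordered as $\omega$.
2. **Accounting.** Each input is a finite subset of a countable set of effects. The worlds are all the streams that present finitely many effects, and the question is which. The degrees are the answers, ordered by inclusion.
3. **Polynomial degree.** Take the real polynomials on $[0,1]$ in the supremum metric, with all constants of degree zero. The degrees are the answers, ordered as $\omega$.
4. **Linear simplicity.** Take any problem with $G_\delta$ answers and a linear, strong simplicity concept in the sense of Kelly (2007a). The degrees are its levels, in their given order.
5. **Semialgebraic questions.** Take a finite semialgebraic partition of a semialgebraic subset of $\mathbb R^n$. It has a finite refinement satisfying condition (1) of proposition 6 (Bochnak, Coste and Roy 1998, section 9.1), and condition (2) follows from finiteness. So $Z$ is finite.

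In the first four examples, $M_*$ never returns ?, and it is Kelly's most aggressive normal Ockham strategy.

## 3 Construction of Translations

In sections 3.1 and 3.2, let $\mathcal P,\mathcal P'$ be standard problems whose simplicity spaces, and hence answers, have been identified by an isomorphism. Write $q:W\to Z$ and $q':W'\to Z$ for the degree maps.

### 3.1 Matching Families

A **matching family** is a set $\mathcal F$ of pairs $(U,V)$ of nonempty open subsets of $W$ and $W'$, respectively, such that for each $(U,V)\in\mathcal F$:

1. $q(U)=q'(V)$;
2. for each partition $(U_i)$ of $U$ into cones, there is a partition $(V_i)$ of $V$ with each $(U_i,V_i)\in\mathcal F$;
3. the same holds with the roles of $U$ and $V$ exchanged.

The next argument goes back and forth, as in Vaught's isomorphism criterion for countable Boolean algebras. The difficulty is that nested cones may close in on a stream that is not a world. Proposition 4 overcomes it by indicating, in the limit, which answer the stream must be steered into.

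**Proposition 8 (back and forth)** *Let $(U,V)$ belong to a matching family $\mathcal F$. There is a homeomorphism $g:U\to V$ such that, for each $w\in U$:*

1. *$q'(g(w))=q(w)$;*
2. *there are pairs $(U_n,V_n)\in\mathcal F$ such that $(U_n)$ and $(V_n)$ are decreasing neighborhood bases at $w$ and $g(w)$.*

Proof of proposition 8. Fix $m$ as in proposition 4. Write each answer $H\subseteq W$ as $\bigcap_n G_n(H)$, where the $G_n(H)$ decrease and are open in the space of all batch streams. Say that $W_e$ is **$n$-fine** if $|e|\geq n$, the value $m(q(W_e))$ is an answer $H$, and every batch stream extending $e$ lies in $G_n(H)$. Define $G'_n(H)$ and fineness in $W'$ likewise, with the same $m$.

Each sufficiently long initial segment of a world gives an $n$-fine cone. So each open set can be partitioned into $n$-fine cones.

Construct successively finer partitions of $U$ and $V$, whose pieces are paired by members of $\mathcal F$. Start with the single pair $(U,V)$. At an even stage $n>0$, partition each left piece into $n$-fine cones and match that partition on the right. At an odd stage $n$, do the reverse.

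Let $w\in U$, and let $(U_n,V_n)$ be the pair at stage $n$ with $w\in U_n$. By the even stages, the $U_n$ form a neighborhood basis at $w$. So the sets

$$q(U_n)=q'(V_n)$$

form a decreasing neighborhood basis at $z=q(w)$.

For odd $n$, the sets $V_n$ are nested cones of unbounded length, so they determine a batch stream $v$. For large odd $n$, one has $m(q'(V_n))=h(z)$, so $v\in G'_n(h(z))$. Hence $v$ is a world of $W'$ with answer $h(z)$. The $V_n$ form a neighborhood basis at $v$, so the $q'(V_n)$ also form one at $q'(v)$. By proposition 2, $q'(v)=z$. Put $g(w)=v$.

The same argument from the right yields an inverse of $g$. The map $g$ carries each piece onto its partner, and the pieces form bases for $U$ and $V$. So $g$ is a homeomorphism. ■

### 3.2 Flexibility

Let $p$ be any function on $W$. Say that $p$ is **flexible** if, for each open set of the form $O=W_e\cap p^{-1}(T)$ and each infinite $P\subseteq\omega$, there is a clopen $D\subseteq O$ such that:

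1. $p(D)=p(O)$;
2. in each member of $D$, the batch following $e$ has length in $P$.

**Proposition 9 (matching)** *Let $p,p'$ be flexible functions on $W,W'$. Suppose that the relation $p(w)=p'(w')$ is bicontinuous and implies $q(w)=q'(w')$. Then the pairs of nonempty open sets with $p(U)=p'(V)$ form a matching family. If $p(w_0)=p'(w_0')$, so do the pairs that also satisfy:*

$$w_0\in U\iff w_0'\in V.$$

Proof of proposition 9. Condition (1) for a matching family is immediate, and (3) is symmetric to (2). So let $p(U)=p'(V)$, and let $(U_i)$ be a partition of $U$ into cones, necessarily countable.

Partition $V$ into cones, and consider one of them, $C=W'_e$. The sets

$$O_i=C\cap p'^{-1}(p(U_i))$$

are open, by bicontinuity, and they cover $C$. Choose disjoint infinite sets $P_i\subseteq\omega$, and apply flexibility to $O_i$ and $P_i$ to obtain $D_i$.

Each one-batch extension of $C$ meets at most one $D_i$. So the $D_i$ are disjoint and their union is clopen. Partition the remainder of $C$ into cones, each included in some $O_i$, and add each cone to a corresponding $D_i$. The result is a partition of $C$ into open sets $C_i$, possibly empty, with $D_i\subseteq C_i\subseteq O_i$. Thus:

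$$p'(C_i)=p'(C)\cap p(U_i).$$

Let $V_i$ be the union of the $C_i$ over all $C$. Then $p'(V_i)=p'(V)\cap p(U_i)=p(U_i)$, as required.

For the last claim, suppose that $w_0\in U_j$ and $w_0'\in C$, so that $w_0'\in O_j$. Choose all the $P_i$ to omit the length of the batch that follows $e$ in $w_0'$. Then $w_0'$ lies in the remainder. Before distributing the remainder, assign to index $j$ a cone around $w_0'$ that lies in both the remainder and $O_j$. Then $w_0'\in V_j$. ■

**Proposition 10 (flexibility of degrees)** *The map $q$ is flexible, and the relation $q(w)=q'(w')$ is bicontinuous.*

Proof of proposition 10. Bicontinuity holds because $q$ and $q'$ are open and continuous. Given an open $O=W_e\cap q^{-1}(T)$ and an infinite $P$, let $D$ be the union of the cones $W_f\subseteq O$ such that $f$ extends $e$ by one batch with length in $P$. Then $D$ is clopen.

Let $w\in O$. If $f$ extends $e$ by one sufficiently long batch of the data $c(w)$, then $q(w)\in S_f\subseteq q(O)\subseteq T$, so $W_f\subseteq O$. The length can be chosen in $P$, so $q(w)\in q(D)$. ■

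### 3.3 Classification

**Theorem 1 (translation characterization)** *Let $\mathcal P$ and $\mathcal P'$ be standard problems. The following are equivalent:*

1. *$\mathcal P$ and $\mathcal P'$ are erotemorphic;*
2. *their simplicity spaces are isomorphic;*
3. *there is a translation $W\to W'$ between their batched forms.*

Proof of theorem 1. Proposition 3 gives the equivalence of (1) and (2). Given (2), apply propositions 10, 9 and 8 to the pair $(W,W')$. The resulting homeomorphism preserves degrees, and hence answers. Given (3), the translation and the two concatenation maps compose, as relations, to an erotemorphism between $K$ and $K'$. ■

So simplicity accounts for everything about a standard problem that survives translation. For instance, inferring the degree of a polynomial from inexact measurements is, after batching, the counting problem in another language.

**Theorem 2 (orbit characterization)** *Let $\mathcal P$ be standard.*

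1. *Worlds $w_0,w_0'\in W$ have the same degree if and only if some symmetry maps $w_0$ to $w_0'$.*
2. *Nonempty sequences $d,e$ satisfy $S_d=S_e$ if and only if some symmetry maps $W_d$ onto $W_e$.*

Proof of theorem 2. Symmetries preserve degrees, which gives both "if" directions.

For (1), apply proposition 8 to $(W,W)$ in the second family of proposition 9, with $p=p'=q$. Each member $V_n$ of the resulting basis at $g(w_0)$ contains $w_0'$. So $g(w_0)=w_0'$.

For (2), the clopen sets $W\setminus W_d$ and $W\setminus W_e$ both have image $Z$, since the length of the first batch can be chosen freely. Apply proposition 8 to $(W_d,W_e)$ and to the pair of complements, and take the union of the two maps. ■

In example 4, Kelly's complexity classes are thus derived from the symmetries of the problem. The worst case over the class of a world is the worst case over the redescriptions of that world.

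The $G_\delta$ hypothesis cannot be dropped from theorem 1. Let $K$ have one world, let $K'$ consist of the eventually zero binary streams, and let each problem have one answer. The problems are solvable and erotemorphic. But $W$ is completely metrizable, whereas $W'$ contains a closed copy of the rationals, namely the streams whose batches all have length one.

## 4 Ockham Dominance

### 4.1 Delays

In this subsection, let $M$ be an Ockham solution to a standard problem. A **delay** of $M$ is a solution $L$ on $W$ such that $L(e)\in\{M^+(e),?\}$ for all $e$. Thus $M^+$ is itself a delay. Say that $L$ **speaks** at $e$ if $L(e)\neq{?}$. The aim is to show that all delays have the same courses, up to a symmetry.

Let $o_L(e)$ list the answers that $L$ returns at the nonempty initial segments of $e$, including $e$ itself. Define the infinite sequence $o_L(w)$ likewise, and put:

$$p_L(w)=(o_L(w),q(w)).$$

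A **chain** in an open set $S\subseteq Z$ is a sequence $z_1\preceq z_2\preceq\cdots$ in $S$ that is eventually equal to some $z$. Its **trace** is the pair $((h(z_1),h(z_2),\ldots),z)$. Let $\Gamma(S)$ be the set of traces of chains in $S$. For a finite sequence $\tau$ of answers, let $\tau*\Gamma(S)$ result from prefixing $\tau$ to each first coordinate.

**Proposition 11 (attainable courses)** *For each delay $L$ and each $e$:*

$$p_L(W_e)=o_L(e)*\Gamma(S_e).$$

*More precisely, for $w\in W_e$ let $f_i(w)$ be the $i$th initial segment of $w$ properly extending $e$ at which $L$ speaks. Then:*

1. *for each $w\in W_e$, the pair $(\sigma_e(L,w),q(w))$ is the trace of a chain with $z_i\in S_{f_i(w)}$ for all $i$;*
2. *given a chain $(z_i)$ in $S_e$, an index $n\geq1$, an open $S\ni z_n$ and an infinite $P\subseteq\omega$, there is $w\in W_e$ such that $(\sigma_e(L,w),q(w))$ is the trace of the chain, $S_{f_n(w)}\subseteq S$, and the batch following $e$ has length in $P$.*

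Proof of proposition 11.

Proof of 1. Let $H_i=L(f_i(w))$. Choose $k$ such that $H_i=H_w$ for all $i\geq k$, and put $z_i=q(w)$ for those $i$. Now work backward. Suppose that $z_{i+1}\in S_{f_{i+1}(w)}\subseteq S_{f_i(w)}$ has been chosen. Since $H_i$ is Ockham at $c(f_i(w))$, there is $z_i\in S_{f_i(w)}$ with $z_i\preceq z_{i+1}$ and $h(z_i)=H_i$.

Proof of 2. Choose $k\geq n$ such that the chain is constant from $k$ on. Starting with $e_0=e$, construct $e_0<e_1<\cdots<e_k$ so that $z_{i+1}\in S_{e_i}$.

At step $i\geq1$, choose $x_i\in K$ of degree $z_i$ extending $c(e_{i-1})$. Extend $e_{i-1}$ by one batch of $x_i$, so long that $M$ has converged to $h(z_i)$ on $x_i$ by its end. Present the rest of $x_i$ one input at a time, and call the resulting world $w_i$.

After $e_{i-1}$ along $w_i$, the delay $L$ returns only $h(z_i)$ or ?. It eventually speaks, since it is a solution. Let $e_i$ be the first segment properly extending $e_{i-1}$ at which it does. The open set $S_{e_i}$ contains $z_i$, so it contains $z_{i+1}$.

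The world $w=w_k$ has the required course and degree, and $f_n(w)=e_n$. At each step, any sufficiently long batch will do. So take the length in $P$ at step 1, and make the batch at step $n$ long enough that $S_{e_n}\subseteq S$. ■

**Proposition 12 (comparison of delays)** *Let $L,L'$ be delays of $M$. Then $p_L$ is flexible, and the relation $p_L(w)=p_{L'}(w')$ is bicontinuous.*

Proof of proposition 12. For flexibility, let $O=W_e\cap p_L^{-1}(T)$ be open, and split the given $P$ into disjoint infinite sets $P_1,P_2,\ldots$. Let $D$ consist of the $w\in W_e$ such that, for some $n$, the batch following $e$ has length in $P_n$ and $W_{f_n(w)}\subseteq O$. Both membership and non-membership in $D$ are settled by finite initial segments. So $D$ is a clopen subset of $O$.

Let $v\in O$, and choose $n$ with $W_{f_n(v)}\subseteq O$. Take the chain that proposition 11.1 gives for $v$. Apply proposition 11.2 to it, with the index $n$, the open set $S_{f_n(v)}$ and the lengths $P_n$. The resulting $w$ satisfies:

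$$p_L(w)=p_L(v),\qquad o_L(f_n(w))=o_L(f_n(v)),\qquad S_{f_n(w)}\subseteq S_{f_n(v)}.$$

By proposition 11, $p_L(W_{f_n(w)})\subseteq p_L(W_{f_n(v)})\subseteq T$. So $W_{f_n(w)}\subseteq O$ and $w\in D$. Hence $p_L(D)=p_L(O)$.

For bicontinuity, let $U$ be open, let $w\in U$, and suppose that $p_L(w)=p_{L'}(w')$. Put $H=H_w$. Choose $e<w$ such that $W_e\subseteq U$ and $\sigma_e(L,w)$ is constantly $H$. Every sufficiently long $d<w'$ then satisfies:

$$S_d\subseteq S_e,\qquad L'(d)=H,\qquad o_{L'}(d)=o_L(e)*H^k\text{ for some }k\geq0,$$

where $H^k$ is $H$ repeated $k$ times. Fix such a $d$.

Let $z_1\preceq z_2\preceq\cdots$ be a chain in $S_d$. Since $H$ is Ockham at $c(d)$, there is $z_0\in S_d$ with $z_0\preceq z_1$ and $h(z_0)=H$. Prefixing $k$ copies of $z_0$ gives a chain in $S_e$. So, by proposition 11:

$$p_{L'}(W_d)=o_L(e)*H^k*\Gamma(S_d)\subseteq o_L(e)*\Gamma(S_e)=p_L(W_e).$$

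Thus the image of $U$ under the relation includes the neighborhood $W_d$ of $w'$. For inverse images, exchange $L$ and $L'$. ■

### 4.2 Sufficiency of the Ockham Property

**Proposition 13 (Ockham dominance)** *If $M$ is an Ockham solution to a standard problem, then $M^+$ is dominant at every $e$.*

Proof of proposition 13. Let $N$ be any solution on $W$. Define:

$$L(f)=\begin{cases}?&\text{if $f>e$ and $N(f)\neq M^+(f)$;}\\ M^+(f)&\text{otherwise.}\end{cases}$$

Both $N$ and $M^+$ converge to the truth, so $L$ is a delay of $M$. For each $w\in W_e$, the course $\sigma_e(L,w)$ is a subsequence of $\sigma_e(N,w)$.

Since $o_L(e)=o_{M^+}(e)$, proposition 11 gives $p_L(W_e)=p_{M^+}(W_e)$. Apply propositions 12, 9 and 8, with $p=p_L$ and $p'=p_{M^+}$. They yield a degree-preserving homeomorphism $g:W_e\to W_e$. Extend it by the identity to a symmetry.

Let $w\in W_e$. There are decreasing bases $(U_n)$ at $w$ and $(V_n)$ at $g(w)$ with $p_L(U_n)=p_{M^+}(V_n)$. Fix $k$. For large $n$, the first $k$ terms of $o_L$ are constant on $U_n$, and the first $k$ terms of $o_{M^+}$ are constant on $V_n$. These terms must therefore agree.

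Since $k$ is arbitrary, $o_{M^+}(g(w))=o_L(w)$. Removing the common prefix $o_L(e)$ gives:

$$\sigma_e(M^+,g(w))=\sigma_e(L,w).$$

So $M^+\leq_e N$. ■

### 4.3 Necessity of the Ockham Property

Say that a solution $N$ is **error-dominant** at $e$ if it meets the definition of dominance with "is a subsequence of" weakened to "contains no more errors than".

**Proposition 14 (violations)** *Let $M$ solve a standard problem, let $M(a)=H$ be an answer that is not Ockham at $a$, and let $c(e)=a$. Then $M^+$ is beaten at $e$. If $\preceq$ is well-founded, then $M^+$ is not error-dominant at $e$.*

Proof of proposition 14. There is $z\in S_e$ such that no $z'\in S_e$ with $z'\preceq z$ has answer $H$. In particular, $h(z)\neq H$. Choose $v\in W_e$ of degree $z$ in which the batch following $e$ is empty. Then $\sigma_e(M^+,v)$ begins with the error $H$.

Let $N(f)={?}$ if $f>e$, $z\in S_f$ and $M^+(f)=H$. Otherwise let $N(f)=M^+(f)$. If $w\in W_e$ has answer $H$, then $q(w)\not\preceq z$, so $z\notin S_{w|i}$ for large $i$. In all other worlds, $N$ clearly agrees with $M^+$ eventually. So $N$ is a solution, and the identity map witnesses $N\leq_e M^+$.

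For any symmetry $g$ preserving $W_e$, the world $w=g^{-1}(v)$ has degree $z$. So $H$ does not occur in $\sigma_e(N,w)$, although it occurs in $\sigma_e(M^+,g(w))$. Hence $M^+\not\leq_e N$.

If $\preceq$ is well-founded, take $z$ to be minimal in $S_e$, and choose $v$ accordingly. This time let $N(f)={?}$ if $f>e$, $z\in S_f$ and $M^+(f)\neq h(z)$, and let $N(f)=M^+(f)$ otherwise. By minimality, each world in $W_e$ of another degree eventually excludes $z$. So $N$ is a solution. It commits no error after $e$ in any world of degree $z$, whereas $M^+$ errs in $v$. ■

**Theorem 3 (dominance characterization)** *Let $M$ be a solution to a standard problem. The following are equivalent:*

1. *$M$ is Ockham in the sense of section 2.3;*
2. *$M^+$ is dominant at every $e$;*
3. *$M^+$ is beaten at no $e$.*

*If $\preceq$ is well-founded, they are also equivalent to:*

4. *$M^+$ is error-dominant at every $e$.*

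Proof of theorem 3. Proposition 13 shows that (1) implies (2). It is immediate that (2) implies (3), and proposition 1 shows that (2) implies (4). Proposition 14 shows that (3) implies (1) and, in the well-founded case, that (4) implies (1). ■

### 4.4 Scope

In examples 1–4, the strategy $M_*$ never suspends judgment. So, against each convergent rival, a single symmetry makes it at least as good in every world in errors, retractions and retraction times together. These are the components of Kelly's composite loss. Since the symmetry permutes each degree, the worst-case comparison over each complexity class follows by taking suprema. In all five examples, errors alone single out the razor.

The symmetry depends on the rival, and each strategy's times are counted along its own stream. Some such pairing is unavoidable. If only the identity were allowed, any solution that errs could be improved by replacing one error with ?.

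The razor used here requires an answer to contain a world at least as simple as each remaining world. Kelly's ranked razor can also choose between incomparable degrees, so theorem 3 does not subsume his theorems for branching problems.

For example, let the worlds be $0^\omega$ and the streams $0^n1^\omega$, each its own answer. Kelly's worst-case argument favors $0^\omega$. Here $\preceq$ is equality, so no answer is ever Ockham along $0^\omega$. By theorem 3, every content-driven solution is beaten somewhere. In that problem, the worst-case argument cannot be strengthened to dominance.

## 5 Invariant Strategies

Theorem 2 also determines what a strategy must do if it is indifferent to redescription. Say that a strategy $N$ on $W$ is **invariant** if $N(d)=N(e)$ whenever some symmetry maps $W_d$ onto $W_e$.

**Theorem 4 (invariance characterization)** *Every standard problem has an invariant solution on $W$. For each nonempty $e$ and each answer $H$, the following are equivalent:*

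1. *every invariant solution returns $H$ at $e$;*
2. *$S_e$ has a least degree, and its answer is $H$.*

Proof of theorem 4. With $m$ as in proposition 4, the strategy $d\mapsto m(S_d)$ is an invariant solution.

Suppose that $z$ is least in $S_e$, and choose $w\in W_e$ of degree $z$. For $i\geq|e|$, the open set $S_{w|i}\subseteq S_e$ contains $z$, so it equals $S_e$. By theorem 2, any invariant solution $N$ satisfies $N(e)=N(w|i)$ for all such $i$. By convergence, $N(e)=h(z)$.

Suppose instead that $S_e$ has no least degree. Change the value of $m$ at $S_e$ to ?. The resulting strategy is still invariant. It still converges, for if $S_{w|i}=S_e$ for infinitely many $i$, then $q(w)$ would be least in $S_e$. So no answer is returned at $e$ by all invariant solutions. ■

In examples 1–4, therefore, $M_*^+$ is the only invariant solution, apart from its output before the first batch. By theorem 3, it also dominates every convergent rival up to translation.
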